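# An Exponential Inequality for Bounded ψ-Weakly Dependent Sequences: A Counterexample and a Short Proof under Faster Decay

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Hwang and Shin (2014) asserts an exponential bound for the sample mean of a bounded, centered, stationary ψ-weakly dependent sequence with coefficients $\theta_r=o(r^{-2})$. We show that the theorem is false as stated. We then give a short proof of the same bound, without its logarithmic prefactor, when $r^{-1/4}(\log r)\log(1/\theta_r)\to\infty$ and ψ satisfies a boundedness condition met by all six of its standard choices. For five of these choices, this decay is also necessary for the bound to hold over the whole class. Under the original decay and the same condition on ψ, the deviation probability is $o(n^{-2})$, which cannot be improved for those five choices.

**Keywords:** Weak dependence, exponential inequality, Laplace transform, blocking, counterexample.

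## 1. Introduction

This note concerns tail bounds for $S_n=X_1+\cdots+X_n$, where $\{X_i\}$ is ψ-weakly dependent in the sense of Doukhan and Louhichi (1999). Write
$$a_n=\frac{n^{1/4}}{\log n},\qquad n\ge 2 .$$
Theorem 1 of Hwang and Shin (2014) considers a centered stationary sequence with $\theta_r=o(r^{-2})$ and $\lim_{\gamma\to\infty}\|X_0\|_\gamma<\infty$. The latter condition means that $X_0$ is essentially bounded. The theorem claims that, for each $t>0$ and all large $n$,
$$P(|S_n|\ge nt)\le C_0\log n\,\exp(-a_nt/2). \tag{1.1}$$

**This statement is false, so it cannot be proved at its stated strength.** We give a counterexample and then prove (1.1) under a faster decay of $\theta_r$, which is the weakest possible for five of the six standard functions ψ. The second theorem of Hwang and Shin (2014) is true for fixed $t$, and we prove it in two lines.

Exponential inequalities under ψ-weak dependence were obtained by Kallabis and Neumann (2006) and Doukhan and Neumann (2007) through cumulants. The work closest to ours is that of Merlevède, Peligrad and Rio (2009, 2011) on strongly mixing and τ-mixing sequences. For bounded sequences with mixing rate $\exp(-cr^{1/4})$, Theorem 1 of their 2011 paper implies (1.1) for fixed $t$. Its proof combines a Cantor-type construction, dyadic induction and coupling.

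It is also known that slow mixing forces slow decay of deviation probabilities. Dedecker, Gouëzel and Merlevède (2016) give sharp examples with polynomial rates, and Cuny, Dedecker and Merlevède (2022) give examples with stretched exponential rates. Our counterexample is an elementary instance of this phenomenon.

Our proof of the corrected inequality borrows two devices that appear in Merlevède, Peligrad and Rio (2009): the separation of odd and even blocks (their Lemma 8) and a recursion on the log-Laplace transform (their Lemma 10). The simplification comes from making the odd–even split, with just four blocks, at every scale. No index is discarded, so there is no Cantor set and no remainder to estimate. The proof uses only convexity, the definition of weak dependence and Markov's inequality.

Section 2 fixes the definitions, Section 3 states the results, and Section 4 proves them.

## 2. ψ-Weak Dependence

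Let $\mathcal L_u$ consist of the functions $g:\mathbb R^u\to\mathbb R$ with $\|g\|_\infty\le1$ whose Lipschitz constant $\mathrm{Lip}(g)$ for the $l_1$-norm is finite. Throughout, $\theta=(\theta_r)_{r\ge1}$ is nonincreasing and tends to zero.

**Definition 1.** (Doukhan and Louhichi, 1999) *A sequence $\{X_i\}_{i\in\mathbb Z}$ is ψ-weakly dependent with coefficients θ if*
$$\big|\mathrm{Cov}\big(g(X_{i_1},\dots,X_{i_u}),\,h(X_{j_1},\dots,X_{j_v})\big)\big|\le\psi(g,h,u,v)\,\theta_r$$
*for all $g\in\mathcal L_u$, $h\in\mathcal L_v$ and $i_1\le\dots\le i_u<i_u+r\le j_1\le\dots\le j_v$.*

The six standard choices, as listed by Hwang and Shin (2014), are
$$\psi_0=4\|g\|_\infty\|h\|_\infty,\qquad \psi_1=\min(u,v)\,\mathrm{Lip}(g)\mathrm{Lip}(h),\qquad \psi_2=4(u+v)\min\{\mathrm{Lip}(g),\mathrm{Lip}(h)\},$$
$$\eta=u\,\mathrm{Lip}(g)+v\,\mathrm{Lip}(h),\qquad \kappa=uv\,\mathrm{Lip}(g)\mathrm{Lip}(h),\qquad \lambda=\eta+\kappa .$$

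Our upper bounds need one property of ψ, which plays the role of assumption (i) in their Section 4:

**(A)** There is $K<\infty$ such that $\psi(g,h,u,v)\le K$ whenever $g\in\mathcal L_u$, $h\in\mathcal L_v$, $u\,\mathrm{Lip}(g)\le1$ and $v\,\mathrm{Lip}(h)\le1$.

All six choices satisfy (A) with $K=8$.

## 3. Main Results

The decay condition that replaces $\theta_r=o(r^{-2})$ is
$$\lim_{r\to\infty}\frac{\log(1/\theta_r)}{a_r}=\infty, \tag{3.1}$$
where $\log(1/0)=\infty$. It holds, for example, if $\theta_r=O(\exp(-cr^{1/4}))$ for some $c>0$.

**Theorem 1.** *Let $\{X_i\}$ be ψ-weakly dependent, with $EX_i=0$ and $|X_i|\le M$ for some $M\ge1$. Assume (A) and (3.1). Then there is a constant $C$, depending only on $K$, $M$ and θ, such that for all $n\ge3$ and all $t>0$,*
$$P(|S_n|\ge nt)\le 2\exp\left(\frac{C}{(\log n)^2}-\frac{a_nt}{2}\right).$$
*In particular, (1.1) holds with $C_0=2e^C$. Stationarity is not required.*

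**Theorem 2.** *Let $\psi\in\{\psi_0,\psi_2,\eta,\kappa,\lambda\}$. For every θ and every $t>0$, there are a constant $c>0$ and a bounded, centered, stationary ψ-weakly dependent sequence with coefficients θ such that*
$$P(S_n\ge nt)\ge c\,\theta_n\qquad\text{for all }n\ge1 .$$

**Corollary 1.** *Let $\psi\in\{\psi_0,\psi_2,\eta,\kappa,\lambda\}$ and fix θ. The following are equivalent.*

*(a) Every bounded, centered, stationary ψ-weakly dependent sequence with coefficients θ satisfies (1.1) for each $t>0$ and all large $n$, with $C_0$ allowed to depend on the sequence and on $t$.*

*(b) Condition (3.1) holds.*

*In particular, Theorem 1 of Hwang and Shin (2014) fails for $\theta_r=r^{-3}$.*

The next theorem gives the correct rate under the original decay assumption.

**Theorem 3.** *Let $\{X_i\}$ be ψ-weakly dependent, with $EX_i=0$ and $|X_i|\le M$ for some $M\ge1$. Assume (A) and $\theta_r=o(r^{-2})$. Then there is a sequence $\varepsilon_n\to0$ such that*
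$$P(|S_n|\ge nt)\le \varepsilon_n\,t^{-6}n^{-2}\qquad\text{for all }n\ge 1,\ t>0 .$$
*For $\psi\in\{\psi_0,\psi_2,\eta,\kappa,\lambda\}$, the rate $o(n^{-2})$ cannot be replaced by $O(b_nn^{-2})$ for any prescribed positive sequence $b_n\to0$, even for stationary sequences.*

The last result contains Theorem 2 of Hwang and Shin (2014), with $t$ fixed before $n$ as in their statement and proof.

**Proposition 1.** *Fix $t>0$, $0<\epsilon\le1$ and $C_0>0$. Let $A_n>0$ be arbitrary and $B_n=n^{3/4}\log n/A_n$. Then, for any random variables $X_i$ and all large $n$,*
$$P(|S_n|\ge t)\le C_0\log n\,\exp\left(-\frac{t^2}{A_n+B_nt^\epsilon}\right). \tag{3.2}$$
*The inequality cannot be made uniform in $t$, even for independent symmetric signs with $A_n=\mathrm{Var}(S_n)$.*

**Remark 1.** The proof of Hwang and Shin (2014) breaks down at the following step. With $\tau\sim\sqrt n/\log n$ and $s_n\sim2n^{-1/4}$, it treats $E\exp(s_nS_\tau)$ as bounded because $s_nS_\tau\to0$ in probability. Convergence in probability does not control exponential moments. For the sequence in Theorem 2 with $\theta_r=r^{-3}$,
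$$E\exp(s_nS_\tau)\ge c\,\tau^{-3}\exp(s_n\tau t)\to\infty .$$

**Remark 2.** Theorem 2 omits $\psi_1$ because Definition 1 allows repeated indices. Replacing each argument of $g$ and $h$ by the average of $N$ copies leaves the covariance unchanged and divides $\psi_1$ by $N$. Read literally, $\psi_1$-weak dependence therefore forces independence.

**Remark 3.** Theorem 1 does not supersede the inequality of Merlevède, Peligrad and Rio (2011), which also covers maxima and unbounded variables and has a Gaussian term of the right order. Our recursion replaces the variance factor $n$ by $n^{3/2}$. This loss is harmless at the rate $a_n$, and accepting it is what makes the proof short.

## 4. Proofs

Suppose that $\{X_i\}$ is ψ-weakly dependent, (A) holds, $EX_i=0$ and $|X_i|\le M$ with $M\ge1$. For an interval $I$ of integers, possibly empty, put $S_I=\sum_{i\in I}X_i$. For $k\ge0$ and $s>0$, define
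$$F_k(s)=\sup_{|I|\le4^k}\log E\exp\left(\frac{sS_I}{4^kM}\right).$$
Then $0\le F_k(s)\le s$, where the lower bound comes from the empty interval.

**Lemma 1.** *For all $k\ge0$ and $s>0$,*
$$F_{k+1}(2s)\le2F_k(s)+Ks^2e^{2s}\theta_{4^k}.$$

**Proof:** Let $m=4^k$ and $|I|\le4m$. Cut $I$ from the left into consecutive intervals $I_1,\dots,I_4$ of length $m$. The last nonempty one may be shorter, and any later ones are empty. Put $U_j=S_{I_j}/(mM)\in[-1,1]$. By convexity,
$$\exp\left(\frac{2sS_I}{4mM}\right)=e^{s(U_1+U_2+U_3+U_4)/2}\le\frac12\left(e^{sU_1}e^{sU_3}+e^{sU_2}e^{sU_4}\right). \tag{4.1}$$

Let $\phi(y)=(e^{sy}-1)/(se^s)$ on $[-1,1]$, extended continuously by constants. Then $|\phi|\le1$ and $\mathrm{Lip}(\phi)\le1$. Hence, for $u\le m$, the function $g(x)=\phi\big((x_1+\dots+x_u)/(mM)\big)$ lies in $\mathcal L_u$ and satisfies $u\,\mathrm{Lip}(g)\le1$.

For $j=1,2$, either $I_{j+2}$ is empty or $m$ indices separate it from $I_j$. In both cases Definition 1 and (A) give
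$$\mathrm{Cov}\big(e^{sU_j},e^{sU_{j+2}}\big)=s^2e^{2s}\,\mathrm{Cov}\big(\phi(U_j),\phi(U_{j+2})\big)\le Ks^2e^{2s}\theta_m=:b .$$
The expectation of (4.1) is therefore at most $e^{2F_k(s)}+b$. Since $F_k(s)\ge0$, this is at most $e^{2F_k(s)+b}$. □

**Proof of Theorem 1:** Let $x>0$. Convexity and $EX_i=0$ give $F_0(x)\le\log\cosh x\le x^2/2$. Apply Lemma 1 at level $j$ with $s=2^jx$, divide by $2^{j+1}$, and sum over $0\le j<k$. This yields
$$F_k(2^kx)\le2^{k-1}x^2\Big(1+K\sum_{j=0}^{k-1}2^j\theta_{4^j}\exp(2^{j+1}x)\Big). \tag{4.2}$$

Choose $k$ with $4^{k-1}<n\le4^k$, and take $x=2^kMa_n/(2n)$. Then $F_k(2^kx)$ bounds $\log E\exp\big(a_nS_n/(2n)\big)$. Since $2^k<2\sqrt n$, we have $x\le M/(n^{1/4}\log n)$. Consequently
$$2^{k-1}x^2\le\frac{M^2}{(\log n)^2},\qquad 2x\le2M,\qquad 2^{j+1}x\le2Ma_{4^j}\quad(1\le j<k),$$
where the last bound uses $4^j<n$. Substituting in (4.2),
$$\log E\exp\left(\frac{a_nS_n}{2n}\right)\le\frac{C}{(\log n)^2},\qquad C=M^2\Big(1+K\theta_1e^{2M}+K\sum_{j\ge1}2^j\theta_{4^j}\,e^{2Ma_{4^j}}\Big).$$
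The series converges, because (3.1) gives $\theta_r\le e^{-(2M+1)a_r}$ for large $r$, and $a_{4^j}=2^{j/2}/(j\log4)$.

The same argument applies to $\{-X_i\}$, with $g(-x)$ in place of $g(x)$ in Lemma 1. Markov's inequality for the two tails finishes the proof. □

**Proof of Theorem 2:** We use a discrete version of the M/G/∞ model, in which one long session can cause a large deviation; see, for example, Resnick and Samorodnitsky (2001).

Put $M=\max(1,4t)$, and choose $\delta>0$ with $\delta M^2\le1$ and $\delta\theta_1\le1/8$. Independently for each $j\in\mathbb Z$ and $\ell\ge1$, declare the interval $[j,j+\ell]$ *active* with probability
$$q_\ell=\delta(\theta_\ell-\theta_{\ell+1})/\ell .$$
Thus $\sum_{\ell\ge r}\ell q_\ell=\delta\theta_r$. Let $Y_i$ be the indicator that $i$ lies in an active interval. Then
$$p:=EY_i\le\sum_{\ell\ge1}(\ell+1)q_\ell\le2\delta\theta_1\le1/4 .$$
The sequence $X_i=M(Y_i-p)$ is bounded, centered and stationary.

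*Weak dependence.* Let $G=g(X_{i_1},\dots,X_{i_u})$ and $H=h(X_{j_1},\dots,X_{j_v})$ be as in Definition 1. Define $H'$ in the same way as $H$, with the same $p$, but using only intervals that start after $i_u$. Then $H'$ is independent of $G$. Moreover, $H'=H$ unless some active interval contains both $i_u$ and $i_u+r$. That event has probability at most $\sum_{\ell\ge r}(\ell-r+1)q_\ell\le\delta\theta_r$.

On $\{-Mp,M(1-p)\}^u$, the oscillation of $g$ is at most $M\omega_g$, where $\omega_g=\min\{2\|g\|_\infty,\,u\,\mathrm{Lip}(g)\}$. Define $\omega_h$ likewise. Then
$$|\mathrm{Cov}(G,H)|=|E[(G-EG)(H-H')]|\le M^2\omega_g\omega_h\,\delta\theta_r\le\omega_g\omega_h\,\theta_r .$$
The product $\omega_g\omega_h$ is at most $\psi_0$ and at most $\kappa\le\lambda$. It is also at most $2\min\{u\,\mathrm{Lip}(g),v\,\mathrm{Lip}(h)\}$, which is bounded by both $\eta$ and $\psi_2$. So Definition 1 holds for all five choices.

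*Lower bound.* Let $w=\lceil n/2\rceil$. For each $\ell\ge n$, there are $\ell-w+2\ge\ell/2$ intervals $[j,j+\ell]$ that contain $[1,w]$. By independence, at least one of these intervals is active with probability at least
$$1-\exp\Big(-\frac12\sum_{\ell\ge n}\ell q_\ell\Big)=1-e^{-\delta\theta_n/2}\ge\frac{\delta\theta_n}{4}.$$
On that event, $S_n\ge M(w-np)\ge Mn/4\ge nt$. Take $c=\delta/4$. □

**Proof of Corollary 1:** Theorem 1 shows that (b) implies (a). Conversely, assume (a), fix $t>0$, and apply (1.1) to the sequence of Theorem 2. This gives $c\,\theta_n\le C_0\log n\,\exp(-a_nt/2)$ for large $n$. Since $\log\log n=o(a_n)$,
$$\liminf_{n\to\infty}\frac{\log(1/\theta_n)}{a_n}\ge\frac t2 .$$
As $t$ is arbitrary, (3.1) follows. Finally, $\theta_r=r^{-3}$ is $o(r^{-2})$ and violates (3.1). □

**Proof of Theorem 3:** We bound the sixth moment by sorting its terms according to gaps between indices, in the manner of Doukhan and Louhichi (1999). Put $Z_i=X_i/M$. For $\mathbf i\in\{1,\dots,n\}^6$, let
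$$d(\mathbf i)=\max_a\min_{b\ne a}|i_a-i_b| .$$

Suppose $d=d(\mathbf i)\ge1$. Write $Z_{i_1}\cdots Z_{i_6}=VZW$, where $Z$ is a factor whose index is at distance at least $d$ from all the others. Here $V$ and $W$ are the products, possibly empty, of the earlier and later factors. Since $EZ=0$,
$$E(VZW)=\mathrm{Cov}(VZ,W)+\mathrm{Cov}(V,Z)\,EW .$$
Each covariance is either zero or involves two products of at most five factors. After each coordinate $x_i/M$ is clipped to $[-1,1]$ and the product is divided by 5, such a function meets the requirements in (A). Hence $|E(VZW)|\le50K\theta_d$.

Next, suppose $d(\mathbf i)\le D$, where $1\le D\le2n$. Join positions $a$ and $b$ when $|i_a-i_b|\le D$. This graph has no isolated vertex, so it has a spanning forest with $f\le3$ trees. Each such forest accounts for at most $n^f(2D+1)^{6-f}$ tuples. There are therefore $O(n^3D^3)$ tuples with $d(\mathbf i)\le D$, with an absolute constant.

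Treat $d=0$ separately, and group the other tuples by $2^j\le d<2^{j+1}$. Since $8^j\theta_{2^j}=o(2^j)$, we obtain, for a constant $C'$ depending only on $K$,
$$ES_n^6\le C'M^6n^3\Big(1+\sum_{2^j\le n}8^j\theta_{2^j}\Big)=o(n^4).$$
Markov's inequality gives the upper bound with $\varepsilon_n=ES_n^6/n^4$.

For optimality, apply Theorem 2 with $\theta_r=r^{-2}\sup_{k\ge r}\sqrt{b_k}=o(r^{-2})$. Then $P(S_n\ge nt)\ge c\sqrt{b_n}\,n^{-2}$, which is not $O(b_nn^{-2})$. □

**Proof of Proposition 1:** By the arithmetic–geometric mean inequality,
$$A_n+B_nt^\epsilon\ge2\big(t^\epsilon n^{3/4}\log n\big)^{1/2}\to\infty .$$
So the right side of (3.2) tends to infinity and eventually exceeds 1.

For independent symmetric signs, take $A_n=n$ and $t=n$. The left side of (3.2) is $2^{1-n}$, while the right side is $\exp(-n(1+o(1)))$. Since $\log2<1$, the inequality fails for large $n$. □
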